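\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{On Adaptive Supporting Hyperplanes for Robust Log-Optimal Portfolios:\\
The Multi-Cut Kelley Method Is Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textit{distributional robust log-optimal portfolio} can be approximated by linear programming if the logarithm in each return scenario is replaced by some of its supporting hyperplanes. A uniform approximation with error $\eps$ takes order $\eps^{-1/2}$ hyperplanes per scenario. We study the simplest adaptive alternative: solve the linear program, add in each scenario the hyperplane at the return just found, and repeat. This is the multi-cut form of Kelley's cutting-plane method, with no stabilization. The single-cut form can need exponentially many rounds. We prove that, for $n$ assets and a box ambiguity set of relative radius at most $1/2$, the multi-cut form needs $\Theta\bigl(n\log(1+\frac{1}{n\eps})\bigr)$ rounds in the worst case. The upper bound is independent of the number of scenarios, the returns and the trading constraints. For the optimal values it holds under every closed convex ambiguity set, and $n$ can be replaced by a \textit{kurtosis} of the returns. We also prove that the method is polynomial well beyond portfolio selection. It takes $O(m\log(m/\eps))$ rounds on any sum of $m$ univariate Lipschitz convex functions, and it approximates the value of any bounded conic program with $m$ three-dimensional cones in $O(m\log(1/\eps))$ rounds. This covers second-order, exponential and power cone programs.
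\end{abstract}

{\small \textbf{keywords:} Portfolio Optimization, Kelly Criterion, Distributionally Robust Optimization, Cutting-Plane Method, Outer Approximation, Iteration Complexity.}

\section{Introduction}\label{sec:intro}
Portfolio selection has two classical objectives. The mean-variance model of \cite{Markowitz} concerns a single period, while the criterion of \cite{Kelly} maximizes the expected logarithmic growth of wealth over many periods. Since the return distribution is rarely known, it is natural to maximize the worst growth rate over an \textit{ambiguity set} of distributions; see \cite{SunBoyd}. For finitely many scenarios and a polyhedral ambiguity set, Hsieh \cite{Hsieh} turns this problem into a linear program by replacing the logarithm with a minimum of its supporting hyperplanes. He then asks how many hyperplanes are needed, and finds the smallest family with uniform error $\eps$. Its size is of order $\eps^{-1/2}$. See \cite{HsiehLu} for other utilities and \cite{YeXie} for the corresponding count for the exponential cone.

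Uniform accuracy is more than the trader needs. In each scenario, the logarithm has to be accurate only near the return of the optimal portfolio. That return is unknown, but the linear program supplies an estimate of it, so one can add a hyperplane there and solve again. This is the cutting-plane method of \cite{Kelley,CheneyGoldstein} with one cut per scenario, called the \textit{multi-cut} form in \cite{BirgeLouveaux}. Cutting each univariate term, or each three-dimensional cone, separately is also a standard device in solvers for mixed-integer convex programs; e.g., see \cite{TawarmalaniSahinidis,Hijazi,Vielma,Coey}. These works show that separate cuts can give far stronger relaxations, and they report large computational gains.

The convergence theory of Kelley's method is much less favorable. With one cut per round, the number of rounds can be exponential in the dimension \cite[Section~3.3.2]{Nesterov}, and \cite{Dadush} points out the lack of general quantitative guarantees for the standard cut loop. For separately linearized terms, asymptotic convergence is studied in \cite{BertsekasYu}. An elementary spacing argument gives $O(m\eps^{-1/2})$ rounds for $m$ scenarios with returns in a fixed range, which is exponential in the number of digits of accuracy.

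Better guarantees have been obtained by changing the method. One can stabilize it \cite{LNN,DroriTeboulle}, query central points \cite{Dong}, keep a strongly convex term in the master problem \cite{RockafellarWets,ZhouGuptaUdell}, or, for separable problems, solve a specially scaled sequence of linear subproblems \cite{HochbaumShanthikumar,Chubanov}. One can also give up tangents in favor of lifted formulations of size polylogarithmic in $1/\eps$ \cite{BenTalNemirovski,FSP}, although these are not easily refined once built \cite{Vielma}.

In contrast to this literature, we leave the multi-cut method unchanged and prove that it is already polynomial. To the best of our knowledge, no bound polynomial in both the dimension and $\log(1/\eps)$ was known for it, even for a log-optimal portfolio without ambiguity.

\subsection{Contributions of this Paper}
Below, $n$ is the number of assets, and a \textit{round} consists of one linear program and at most one new hyperplane per scenario.
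\begin{itemize}
\item From a coarse initial approximation, the optimal values are $\eps$-accurate after at most $350\,n\log(1+\frac1{n\eps})$ rounds, for every ambiguity set and every convex set of trading constraints. For box ambiguity, a bound of the same order yields a certified $\eps$-optimal portfolio. There is no condition number and no nondegeneracy assumption. With bounded kurtosis, the number of rounds is $O(\log(1/\eps))$ in every dimension (Theorem~\ref{thm:upper}).
\item The bound for finding an $\eps$-optimal portfolio is sharp up to an absolute constant, for all $n\ge3$ and $\eps\le1/64$. This holds even when each linear program has a unique optimal portfolio (Theorem~\ref{thm:lower}).
\item The method needs polynomially many rounds for all separable Lipschitz convex objectives (Theorem~\ref{thm:separable}) and for the value of all bounded conic programs over three-dimensional cones (Theorem~\ref{thm:conic}). These results allow rounded cuts. In particular, the usual cut loop approximates the value of a disaggregated second-order cone program in polynomial time.
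\item The analysis also covers the two extensions proposed in \cite{Hsieh}, namely moment ambiguity and a drawdown constraint (Section~\ref{sec:drawdown}).
\end{itemize}
Three ingredients come from elsewhere. Lemma~\ref{lem:range}(i) is a leverage-score bound on what \cite{LangbergSchulman} calls total sensitivity. Counting the rounds with a large model error is in the spirit of the eluder dimension of \cite{RussoVanRoy}. The product potential in Lemma~\ref{lem:crossing} is the one used by Radzik \cite{Radzik} for the discrete Newton method.

\section{Problem Formulation}\label{sec:formulation}
This section recalls the model of \cite{Hsieh} and introduces two parameters that appear in our bounds. Logarithms are natural unless a base is shown.

\subsection{Finite Outcome Case}
The return vector $X$ of $n$ assets takes the values $x^1,\dots,x^m\in\R^n$. In scenario $j$, a portfolio $K\in\R^n$ multiplies the account value by
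\[
w_j(K):=1+K^\top x^j .
\]
The admissible portfolios form a nonempty compact convex set $\cK$. The leverage, shorting, survival and holding constraints of \cite{Hsieh} give a polytope.\footnote{The percentage costs of \cite{Hsieh} are included by treating the long and short positions as $2n$ separate assets with fee-adjusted returns.} As in the hyperplane construction of \cite{Hsieh}, we assume that
\[
0<w_{\min}\le w_j(K)\le w_{\max}\qquad\text{for all $K\in\cK$ and all $j$},
\]
and we write $R:=w_{\max}/w_{\min}$.

\subsection{Distributional Robust Log-Optimal Portfolio}
Let $S_m$ be the probability simplex in $\R^m$, and let the ambiguity set $\cP\subseteq S_m$ be nonempty, closed and convex. Define
\[
g_p(K):=\sum_{j=1}^m p_j\log w_j(K),\qquad G(K):=\min_{p\in\cP}g_p(K),\qquad g^*:=\max_{K\in\cK}G(K).
\]
A portfolio $K\in\cK$ is \textit{$\eps$-optimal} if $G(K)\ge g^*-\eps$. The function $g_p(K)$ is continuous, concave in $K$ and linear in $p$. By the minimax theorem, it has a saddle point $(K^*,p^*)$:
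\begin{equation}\label{eq:saddle}
g_{p^*}(K)\le g^*\le g_p(K^*)\qquad\text{for all }K\in\cK,\ p\in\cP .
\end{equation}
We fix one such point for the analysis. The algorithm does not use it.

\subsection{Ambiguity Ratio and Kurtosis}
The \textit{ambiguity ratio} $\Lambda\ge1$ is the least number such that $p_j\le\Lambda p_j^*$ for all $p\in\cP$ and all $j$. If there is no such number, $\Lambda:=\infty$. For $K^\circ\in\cK$, consider the subspace
\[
\mathcal{V}(K^\circ):=\left\{\left(\frac{a^\top x^j}{w_j(K^\circ)}\right)_{j=1}^m: a\in\R^n\right\}\subseteq\R^m,
\]
whose dimension is at most $n$. For $p\in S_m$, the \textit{kurtosis} $\kappa(p,K^\circ)$ is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kurtosis}
\sum_j p_jy_j^4\le\kappa\Bigl(\sum_j p_jy_j^2\Bigr)^2
\end{equation}
for all $y\in\mathcal V(K^\circ)$. We set $\kappa^*:=\kappa(p^*,K^*)$.

\begin{example}[Box Ambiguous Distribution Set]\label{ex:box}
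The experiments in \cite{Hsieh} use the set
\[
\cP=\{p\in S_m:|p_j-\overline p_j|\le\gamma\overline p_j,\ j=1,\dots,m\}
\]
with a nominal distribution $\overline p$ and a relative radius $\gamma\in[0,1)$. Suppose that $\overline\kappa\ge1$ and $\mathbb E_{\overline p}[(a^\top X)^4]\le\overline\kappa\,\mathbb E_{\overline p}[(a^\top X)^2]^2$ for all $a\in\R^n$. A term-by-term comparison gives
\[
\Lambda\le\frac{1+\gamma}{1-\gamma},\qquad \kappa^*\le\frac{(1+\gamma)R^4}{(1-\gamma)^2}\,\overline\kappa .
\]
\end{example}

\section{Adaptive Supporting Hyperplane Approximation}\label{sec:method}
In this section, we state the linear program and the rule for refining it.

\subsection{Linear Program Formulation Via Hyperplanes}
The supporting hyperplane of the logarithm at $z>0$ is $h_z(w):=\log z+(w-z)/z$. Put $\psi(u):=u-1-\log u$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
h_z(w)-\log w=\psi(w/z)=\frac{(w-z)^2}{2\zeta^2}\qquad\text{for some $\zeta$ between $w$ and $z$.}
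\end{equation}
Each scenario $j$ receives its own finite set $\cA_j\subset(0,\infty)$ of points of tangency.

\begin{problem}[Hyperplane Approximation]\label{prob:master}
\begin{align*}
&\max_{K\in\cK,\ Z\in\R^m}\ \min_{p\in\cP}\ p^\top Z\\
&\ \text{s.t.}\quad Z_j\le h_z(w_j(K)),\qquad z\in\cA_j,\quad j=1,\dots,m.
\end{align*}
\end{problem}

Suppose that $\cK$ is a polytope and $\cP=\{p\in S_m:A_0p=d_0,\ A_1p\le d_1\}$. By duality, the inner minimum equals the maximum of $W-\nu^\top d_0-\lambda^\top d_1$ subject to $\lambda\succeq0$ and $W\le(Z+A_0^\top\nu+A_1^\top\lambda)_j$ for all $j$. Problem~\ref{prob:master} is then the linear program of \cite{Hsieh}, except that the hyperplanes may depend on $j$.

\subsection{Adaptive Choice of the Hyperplanes}
We call the sets $\cA_j$ a \textit{coarse approximation} if
\[
\min_{z\in\cA_j}h_z(w)-\log w\le\tfrac1{16}\qquad\text{for all $w\in[w_{\min},w_{\max}]$ and all $j$}.
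\]
The hyperplanes at $z$ and $2z$ meet at $w=2z\log2$, where the error is $\psi(2\log2)<0.06$. Hence the points $2^iw_{\min}$, $0\le i\le\lceil\log_2R\rceil$, always suffice. If $[w_{\min},w_{\max}]\subseteq[3/4,5/4]$, the single point $z=1$ suffices.

\begin{algorithm}[h!]
\caption{Adaptive Supporting Hyperplanes (Multi-Cut Kelley Method)}\label{alg:main}
\begin{algorithmic}[1]
\Require $\eps>0$ and a coarse approximation $\cA_1^1,\dots,\cA_m^1$;
\For{$t=1,2,\dots$}
\State Take any optimal solution $(K^t,Z^t)$ of Problem~\ref{prob:master} with the sets $\cA_j^t$, with value $U_t$;
\State If $U_t-G(K^t)\le\eps$, return $K^t$;
\State Set $\cA_j^{t+1}:=\cA_j^t\cup\{w_j(K^t)\}$ for $j=1,\dots,m$;
\EndFor
\end{algorithmic}
\end{algorithm}

Since the hyperplanes lie above the logarithm, we have $U_1\ge U_2\ge\dots\ge g^*$. The returned portfolio is therefore $\eps$-optimal. When counting rounds, we may ignore the stopping test and let the algorithm continue.

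\begin{example}[A Toy Example]
Take the two-asset market of \cite{Hsieh}, with $x^1=(0.1,-0.1)$, $x^2=(-0.25,0.3)$ and $\cK=[0,1/2]^2$, under the known distribution $(0.7,0.3)$. Here $K^*=(0.37,0.5)$ and $g^*\approx0.00761$. Starting from the single hyperplane at $z=1$, every round gives $K_2^t=0.5$. Table~\ref{tab:toy} shows the first five rounds. The third portfolio is worse than the second, so the analysis cannot rely on progress in each round.
\begin{table}[h!]
\centering
\caption{First Rounds of Algorithm~\ref{alg:main}}\label{tab:toy}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$t$&1&2&3&4&5\\ \hline
$K_1^t$&0&0.314&0.460&0.388&0.351\\ \hline
$U_t$&0.01000&0.00843&0.00770&0.00767&0.00762\\ \hline
$G(K^t)$&0.00602&0.00758&0.00751&0.00761&0.00761\\ \hline
\end{tabular}
\end{table}
\end{example}

\section{Worst-Case Number of Hyperplanes}\label{sec:number}
In this section, we determine the worst-case number of rounds of Algorithm~\ref{alg:main}. The idea is as follows. If the approximation error at a solution of Problem~\ref{prob:master} is about $\Delta$, that solution is within about $\sqrt\Delta$ of $K^*$ in a suitable mean-square sense. Such a neighborhood contains exponentially many well-separated portfolios. However, each scenario sees only an interval, on which the errors of \textit{all} rounds after the first add up to a constant times the squared length. These squared lengths average $O(n\Delta)$, so there are only $O(n)$ rounds with error about $\Delta$.

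\subsection{Accumulated Approximation Error}

\begin{lemma}[Successive Distances on an Interval]\label{lem:interval}
Let $y_1,\dots,y_k$ lie in an interval of length $\ell$, and put $d_i:=\min_{s<i}|y_i-y_s|$ for $i\ge2$. Then $\sum_{i=2}^kd_i^2\le\frac53\ell^2$.
\end{lemma}

\begin{proof}
Suppose that $r$ of the numbers $d_i$ are at least $a$. The corresponding points and $y_1$ are $r+1$ points at mutual distance at least $a$, so $ra\le\ell$. Thus the $r$th largest $d_i$ is at most $\ell/r$. The claim follows from $\sum_{r\ge1}r^{-2}=\pi^2/6<5/3$.
\end{proof}

Define $\phi(y):=\psi(1+|y|)$ for $y\in\R$. This function increases with $|y|$. The identity
\[
\psi(1+y)=y^2\int_0^1\frac{s}{1+sy}\,ds\qquad(y>-1)
\]
shows that $\phi(y)/y^2$ decreases with $|y|$, that $\phi(y)\ge y^2/2-|y|^3/3$, and that $\phi(y)\le\psi(1+y)$ for $y>-1$.

\begin{lemma}[Total Range of the Scenarios]\label{lem:range}
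Let $p\in S_m$, and let $\mathcal V\subseteq\R^m$ be a subspace of dimension at most $n$. Let $y^1,\dots,y^k\in\mathcal V$ satisfy $\sum_jp_j\phi(y_j^i)\le B$ for every $i$, and put $\rho_j:=\min\{1,\max_i|y_j^i|\}$.

$(i)$ We have $\sum_jp_j\rho_j^2\le\frac{10}3nB$.

$(ii)$ If \eqref{eq:kurtosis} holds on $\mathcal V$ and $B\le1/(8\kappa)$, then $\sum_jp_j\rho_j^2\le4B\sqrt{k\kappa}$.
\end{lemma}

\begin{proof}
For part $(i)$, let $r_j:=\max_i|y_j^i|$ and $\omega_j:=p_j\phi(r_j)/r_j^2$, with $\omega_j:=0$ if $r_j=0$. The vectors $a^i:=(\sqrt{\omega_j}\,y_j^i)_{j}$ span a subspace of dimension at most $n$. Let $\Pi$ be the orthogonal projection onto it. Since $\phi(y)/y^2$ decreases with $|y|$,
\[
\|a^i\|_2^2\le\sum_jp_j\phi(y_j^i)\le B .
\]
The $j$th row of $\Pi$ has squared norm $\Pi_{jj}$, and $a^i=\Pi a^i$. The Cauchy--Schwarz inequality therefore gives $(a_j^i)^2\le\Pi_{jj}B$. Maximizing over $i$ and summing over $j$, we obtain
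\[
\sum_jp_j\phi(r_j)\le B\operatorname{tr}\Pi\le nB .
\]
Finally, $\phi(r_j)\ge\phi(\rho_j)\ge\phi(1)\rho_j^2$ and $\phi(1)=1-\log2>3/10$.

For part $(ii)$, write $\sigma(y):=(\sum_jp_jy_j^2)^{1/2}$. For $y\in\mathcal V$, the Cauchy--Schwarz inequality and \eqref{eq:kurtosis} give $\sum_jp_j|y_j|^3\le\sqrt\kappa\,\sigma(y)^3$. Hence
\[
\sum_jp_j\phi(y_j)\ge\tfrac14\sigma(y)^2\qquad\text{whenever }\sigma(y)\le\sigma_0:=\frac3{4\sqrt\kappa}.
\]
If $\sigma(y^i)>\sigma_0$, we could scale $y^i$ down until $\sigma=\sigma_0$ and conclude that $B\ge9/(64\kappa)$, contrary to the assumption. Thus $\sigma(y^i)^2\le4B$ for all $i$, and
\[
\Bigl(\sum_jp_j\rho_j^2\Bigr)^2\le\sum_jp_j\rho_j^4\le\sum_{i=1}^k\sum_jp_j(y_j^i)^4\le k\kappa(4B)^2. \qedhere
\]
\end{proof}

The next lemma applies to an \textit{arbitrary} sequence $K^1,K^2,\dots$ in $\cK$. Start from a coarse approximation, update the sets $\cA_j^t$ as in Algorithm~\ref{alg:main}, and define the error in scenario $j$ at round $t$ by
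\[
e_j^t:=\min_{z\in\cA_j^t}h_z(w_j(K^t))-\log w_j(K^t).
\]
Then
\begin{equation}\label{eq:errors}
0\le e_j^t\le\tfrac1{16},\qquad e_j^t\le\psi\bigl(w_j(K^t)/w_j(K^s)\bigr)\quad\text{for all }s<t .
\end{equation}
Given $p\in S_m$ and a reference portfolio $K^\circ\in\cK$, put
\begin{equation}\label{eq:EB}
y_j^t:=\frac{w_j(K^t)}{w_j(K^\circ)}-1,\qquad E_t:=\sum_jp_je_j^t,\qquad B_t:=\sum_jp_j\psi(1+y_j^t).
\end{equation}
Thus $E_t$ is the mean error, $B_t\ge0$ measures the distance from $K^t$ to $K^\circ$, and $y^t\in\mathcal V(K^\circ)$.

\begin{lemma}[Number of Rounds with Large Error]\label{lem:count}
For $\eps>0$, the number of rounds $t$ with $E_t>\eps$ and $E_t\ge B_t$ is at most
\[
\cN(\eps):=350\,n\log\Bigl(1+\frac1{n\eps}\Bigr).
\]
It is also at most $10^5\kappa\log\bigl(1+\frac1{\kappa\eps}\bigr)$, where $\kappa=\kappa(p,K^\circ)$.
\end{lemma}

\begin{proof}
Fix $\Delta>0$, and let $\mathcal T$ be a finite set of $k\ge1$ rounds with $E_t\ge B_t$ and $\Delta<E_t\le2\Delta$. By \eqref{eq:errors}, $\Delta<1/16$. Let $t_0$ be the first round in $\mathcal T$, and put $\rho_j:=\min\{1,\max_{t\in\mathcal T}|y_j^t|\}$. Call a pair $(j,t)$ with $t\in\mathcal T$ \textit{near} if $1+y_j^t\in[1/2,2]$, and \textit{far} otherwise.

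For a far pair, $\psi(1+y_j^t)\ge\min\{\psi(1/2),\psi(2)\}>3/16\ge3e_j^t$. The far pairs therefore contribute at most $B_t/3\le E_t/3$ to $E_t$, and so
\begin{equation}\label{eq:near-lower}
\sum_{j:\,(j,t)\text{ near}}p_je_j^t>\tfrac23\Delta\qquad\text{for every }t\in\mathcal T .
\end{equation}

Now fix $j$. If $(j,s)$ and $(j,t)$ are near and $s<t$, then \eqref{eq:errors} and \eqref{eq:taylor}, the latter with $w=1+y_j^t$ and $z=1+y_j^s$, give $e_j^t\le2(y_j^t-y_j^s)^2$. The values $y_j^t$ of the near pairs lie in $[-\rho_j,\rho_j]$. By Lemma~\ref{lem:interval}, the errors of these pairs, apart from the earliest one, add up to at most $2\cdot\frac53(2\rho_j)^2=\frac{40}3\rho_j^2$. If the earliest near pair is not $(j,t_0)$, then $(j,t_0)$ is far. In that case $\rho_j\ge1/2$, and the earliest near pair has error at most $1/16\le\rho_j^2/4$. In either case,
\begin{equation}\label{eq:near-upper}
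\sum_{t\ne t_0:\,(j,t)\text{ near}}e_j^t\le14\rho_j^2 .
\end{equation}
For $k\ge2$, we sum \eqref{eq:near-lower} over $t\ne t_0$ and use \eqref{eq:near-upper} to get
\begin{equation}\label{eq:class}
(k-1)\Delta<21\sum_jp_j\rho_j^2 .
\end{equation}

We bound the right-hand side in three ways. Lemma~\ref{lem:range} applies with $B=2\Delta$, because $\sum_jp_j\phi(y_j^t)\le B_t\le2\Delta$.
\begin{itemize}
\item Since $\rho_j\le1$, we have $k\le1+21/\Delta\le22/\Delta$.
\item Lemma~\ref{lem:range}$(i)$ gives $k-1<140n$, so $k\le140n$.
\item If $\Delta\le1/(16\kappa)$, Lemma~\ref{lem:range}$(ii)$ gives $k\le1+168\sqrt{k\kappa}\le169\sqrt{k\kappa}$, so $k\le169^2\kappa$. If $\Delta>1/(16\kappa)$, the same bound follows from $k\le22/\Delta$.
\end{itemize}
All three bounds are trivial for $k=1$.

It remains to sum over $\Delta=2^i\eps$, $i\ge0$. Let $a$ be either $140n$ or $169^2\kappa$. The function $\chi(s):=\log(1+2s)-\log(1+s)$ is increasing and concave on $[0,\infty)$, with $\chi(0)=0$. Hence $\min\{1,s\}\le\chi(s)/\log(3/2)$, and a telescoping sum gives
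\[
\sum_{i\ge0}\min\Bigl\{a,\frac{22}{2^i\eps}\Bigr\}\le\frac a{\log(3/2)}\sum_{i\ge0}\chi\Bigl(\frac{22}{2^ia\eps}\Bigr)=\frac a{\log(3/2)}\log\Bigl(1+\frac{44}{a\eps}\Bigr).
\]
Since $\log(3/2)>0.4$, the two choices of $a$ give the two claims.
\end{proof}

\subsection{Upper Bound on the Number of Rounds}

\begin{theorem}[Number of Adaptive Hyperplanes]\label{thm:upper}
Let $\eps\in(0,1]$. The following statements hold for every market, every $\cK$ and $\cP$ as in Section~\ref{sec:formulation}, and every choice of optimal solutions in Algorithm~\ref{alg:main}.

$(i)$ For all $t>\cN(\eps)$, we have $g^*\le U_t\le g^*+\eps$.

$(ii)$ If $\Lambda<\infty$, at most $\cN(\eps/\Lambda)$ rounds have $U_t-G(K^t)>\eps$. Hence the algorithm returns an $\eps$-optimal portfolio within
\[
1+350\,n\log\Bigl(1+\frac{\Lambda}{n\eps}\Bigr)
\]
rounds.

$(iii)$ Parts $(i)$ and $(ii)$ remain true with $350$ replaced by $10^5$ and $n$ replaced by $\kappa^*$.

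$(iv)$ For arbitrary $\cP$, put $\eta:=\eps/(3+3\log R)$. When run with tolerance $\eps/3$ on the ambiguity set $\cP_\eta:=\{(1-\eta)p+\frac\eta m\mathbf 1:p\in\cP\}$, the algorithm returns an $\eps$-optimal portfolio for $\cP$ within $O\bigl(n\log(2m(1+\log R)/\eps)\bigr)$ rounds.
\end{theorem}

\begin{proof}
Take $p=p^*$ and $K^\circ=K^*$ in \eqref{eq:EB}. By \eqref{eq:saddle}, $K^*$ maximizes $g_{p^*}$ on $\cK$. The derivative of $g_{p^*}$ at $K^*$ in the direction $K^t-K^*$ is therefore nonpositive; that is, $\sum_jp_j^*y_j^t\le0$. It follows that
\[
B_t\le-\sum_jp_j^*\log(1+y_j^t)=g^*-g_{p^*}(K^t).
\]
Moreover, $U_t\le(p^*)^\top Z^t\le g_{p^*}(K^t)+E_t$. Adding these inequalities gives
\begin{equation}\label{eq:key}
E_t\ge B_t+(U_t-g^*).
\end{equation}
In particular, $E_t\ge B_t$ in every round.

If $U_t>g^*+\eps$, then \eqref{eq:key} and the monotonicity of $U_s$ give $E_s>\eps$ for all $s\le t$. Lemma~\ref{lem:count} yields $t\le\cN(\eps)$, which proves $(i)$.

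For $(ii)$, let $p'\in\cP$ attain the minimum defining $G(K^t)$. Then
\[
U_t-G(K^t)\le(p')^\top Z^t-g_{p'}(K^t)\le\sum_jp_j'e_j^t\le\Lambda E_t .
\]
A round with $U_t-G(K^t)>\eps$ thus has $E_t>\eps/\Lambda$, and Lemma~\ref{lem:count} applies. Part $(iii)$ follows from the second bound of that lemma.

For $(iv)$, replacing $\cP$ by $\cP_\eta$ changes $G(K)$ by at most $\eta\log R\le\eps/3$ for each $K$. An $(\eps/3)$-optimal portfolio for $\cP_\eta$ is therefore $\eps$-optimal for $\cP$. Every member of $\cP_\eta$ has entries in $[\eta/m,1]$, so the ambiguity ratio of $\cP_\eta$ is at most $m/\eta$. Now apply $(ii)$.
\end{proof}

\begin{remark}
For the box set of Example~\ref{ex:box} with $\gamma\le1/2$, we have $\Lambda\le3$. Starting from the points $2^iw_{\min}$, the last linear program has
\[
\log_2R+O\bigl(\min\{n,\kappa^*\}\log(2/\eps)\bigr)
\]
hyperplanes per scenario. The optimal uniform approximation of \cite{Hsieh} has about $\log R/\sqrt{8\eps}$ as $\eps\to0$. We have not tried to optimize our constants.
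\end{remark}

Lemma~\ref{lem:count} also gives a statement that involves no objective function. It therefore applies when further convex constraints are placed on $(K,Z)$.

\begin{theorem}[Convex Hull of the Iterates]\label{thm:hull}
Let $(K^t,Z^t)\in\cK\times\R^m$, $t=1,\dots,T$, be any points such that $Z_j^t\le h_z(w_j(K^t))$ for all $j$ and all $z\in\cA_j^t$, where the sets $\cA_j^t$ are formed as in Algorithm~\ref{alg:main}. If $T>\cN(\eps)$, some convex combination $(\overline K,\overline Z)$ of these points satisfies
\[
\overline Z_j\le\log w_j(\overline K)+\eps,\qquad j=1,\dots,m.
\]
\end{theorem}

\begin{proof}
Let $C$ be the convex hull of the points, and suppose that the conclusion fails. The function $F_p(K,Z):=\sum_jp_j(Z_j-\log w_j(K))$ is convex on $C$ and linear in $p$. By the minimax theorem, there is $p\in S_m$ with $F_p>\eps$ on $C$. Let $(K^\circ,Z^\circ)$ minimize $F_p$ on $C$, and use this $p$ and $K^\circ$ in \eqref{eq:EB}. For every $t$,
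\[
E_t\ge F_p(K^t,Z^t)=F_p(K^\circ,Z^\circ)+\sum_jp_j\bigl(Z_j^t-Z_j^\circ-y_j^t\bigr)+B_t .
\]
The middle term is the derivative of $F_p$ at its minimizer in a feasible direction, so it is nonnegative. Hence $E_t>\eps+B_t$ for all $t\le T$, contradicting Lemma~\ref{lem:count}.
\end{proof}

\subsection{A Matching Lower Bound}
The following construction uses fair bets that the algorithm examines one at a time, at smaller and smaller stakes. Two additional assets fix the order of the rounds, so the bound does not depend on how ties are broken.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $n\ge3$ and $0<\eps\le1/64$. There are a market with $n$ assets and at most $2n$ scenarios, whose distribution is known to be uniform, and a polytope $\cK\ni0$ on which $3/4\le w_j\le5/4$, with the following property. When Algorithm~\ref{alg:main} starts from $\cA_j^1=\{1\}$, there is an integer
\[
T\ge\frac n{128}\log\Bigl(1+\frac1{n\eps}\Bigr)
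\]
such that each of the first $T$ linear programs has a unique optimal portfolio, and none of these portfolios is $\eps$-optimal.
\end{theorem}

\begin{proof}
Put
\[
r:=\min\Bigl\{n-2,\Bigl\lfloor\frac1{64\eps}\Bigr\rfloor\Bigr\}\ge1,\qquad k_0:=\Bigl\lfloor\log_{16}\frac1{4r\eps}\Bigr\rfloor\ge1,\qquad T:=rk_0 .
\]

\textit{The market.} There are $m=2r+2\le4r$ scenarios, labeled $1$, $2$ and $(i,\pm)$ for $i=1,\dots,r$. For $j=1,2$, Asset $j$ returns $1/2$ in scenario $j$. Asset $i+2$ returns $\pm1/2$ in scenario $(i,\pm)$. All other returns are zero, and any remaining assets have weight zero throughout $\cK$. We describe a portfolio by the affine coordinates $(w_1,w_2,\xi)$, where $\xi_i:=K_{i+2}/2$, so that $w_{(i,\pm)}=1\pm\xi_i$. Its growth rate is
\[
G=\frac1m\Bigl(\log w_1+\log w_2+\sum_{i=1}^r\log(1-\xi_i^2)\Bigr).
\]

\textit{The polytope.} For $\theta\in\R$, define
\[
u_1(\theta):=\Bigl(\frac2{1+e^{-5\theta}}\Bigr)^{1/5},\qquad u_2(\theta):=\Bigl(\frac2{1+e^{5\theta}}\Bigr)^{1/5}.
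\]
Then $u_1^5+u_2^5=2$, $u_1/u_2=e^\theta$, $u_j(0)=1$ and $u_j'(0)\ne0$. Choose $\theta_0>0$ so small that, on $[-\theta_0,\theta_0]$ and for $j=1,2$, the function $v_j(\theta):=u_j(\theta)/u_j(\theta_0)$ takes values in $[3/4,5/4]$ and satisfies $\max|v_j'|\le\frac32\min|v_j'|$. Set $\theta_t:=(-1/4)^t\theta_0$.

For $t=(k-1)r+i$ with $1\le k\le k_0$ and $1\le i\le r$, let $\xi^t$ have $i$th entry $4^{-k}$ and all other entries zero. Define
\[
P^0:=(1,1,0),\qquad P^t:=(v_1(\theta_t),v_2(\theta_t),\xi^t),\qquad P^\infty:=(v_1(0),v_2(0),0),
\]
and let $\cK$ be the convex hull of $P^0,\dots,P^T,P^\infty$. These points correspond to the distinct parameters $\theta_0,\dots,\theta_T,0$, and $P^0$ is the portfolio $K=0$.

\textit{The iterates.} We show by induction that $P^t$ is the unique optimal portfolio in round $t\le T$. By \eqref{eq:taylor}, for $w,z,z'\in[3/4,5/4]$ with $|w-z'|\ge2|w-z|$,
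\begin{equation}\label{eq:closer}
h_z(w)-\log w\le\tfrac89(w-z)^2\le\tfrac8{25}(w-z')^2\le h_{z'}(w)-\log w .
\end{equation}
Suppose that the earlier rounds produced $P^1,\dots,P^{t-1}$. Round $t$ maximizes
\[
M_t(K):=\frac1m\sum_j\min_{z\in\cA_j^t}h_z(w_j(K)).
\]
Select the hyperplane at $1$ in each scenario $(i,\pm)$, and the hyperplane at $v_j(\theta_{t-1})$ in scenario $j=1,2$. The terms of each bet cancel, and we obtain the affine upper bound
\[
M_t(K)\le L_t(K):=\frac1m\sum_{j=1}^2h_{v_j(\theta_{t-1})}(w_j(K)).
\]

We claim that equality holds at $P^t$. For $j=1,2$, the other points of $\cA_j^t$ are $v_j(\theta_s)$ with $0\le s\le t-2$. For these, $|\theta_t-\theta_s|\ge15|\theta_t|=3|\theta_t-\theta_{t-1}|$, and hence
\[
|v_j(\theta_t)-v_j(\theta_s)|\ge2\,|v_j(\theta_t)-v_j(\theta_{t-1})| .
\]
For the bet with $\xi_i^t=4^{-k}$, we have $w_{(i,\pm)}=1\pm4^{-k}$. The points of tangency other than $1$ are $1\pm4^{-k'}$ with $k'<k$, and they are at distance at least $3\cdot4^{-k}$ from $w_{(i,\pm)}$. In all remaining scenarios, $w=1$. By \eqref{eq:closer}, each selected hyperplane is a lowest one at $P^t$, which proves the claim.

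At a generating point of $\cK$ with parameter $\theta$, the value of $mL_t$ is a constant plus
\[
\frac{u_1(\theta)}{u_1(\theta_{t-1})}+\frac{u_2(\theta)}{u_2(\theta_{t-1})}.
\]
By the equality case of H\"older's inequality, this expression has a unique maximum on the curve $u_1^5+u_2^5=2$, attained when $u_j(\theta)^4$ is proportional to $1/u_j(\theta_{t-1})$. That means $\theta=-\theta_{t-1}/4=\theta_t$. Thus $P^t$ is the unique maximizer of $L_t$ on $\cK$, and therefore also of $M_t$. This completes the induction.

\textit{The loss.} The arithmetic-geometric mean inequality gives $u_1u_2\le1$. Hence, for $t\le T$,
\[
g^*-G(P^t)\ge G(P^\infty)-G(P^t)\ge-\frac1m\log\bigl(1-16^{-k_0}\bigr)>\frac{16^{-k_0}}{4r}\ge\eps .
\]

\textit{The count.} If $r=\lfloor1/(64\eps)\rfloor$, then $T\ge r\ge1/(128\eps)\ge\frac n{128}\log(1+\frac1{n\eps})$. Otherwise $r=n-2\ge n/3$. With $s:=1/(r\eps)\ge64$, we have $s/4\ge\sqrt{1+s}$, so $k_0\ge\frac12\log_{16}(s/4)\ge\frac1{12}\log(1+s)$. This gives $T\ge\frac n{36}\log(1+\frac1{n\eps})$.
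\end{proof}

\begin{remark}
A known distribution is a box set with $\gamma=0$. Theorems~\ref{thm:upper}$(ii)$ and \ref{thm:lower} therefore show that the worst-case number of rounds, over all markets, polytopes, coarse approximations and box sets with $\gamma\le1/2$, is $\Theta\bigl(n\log(1+\frac1{n\eps})\bigr)$.
\end{remark}

\section{Separable and Conic Programs}\label{sec:general}
The previous section used the curvature of the logarithm. In this section, we show that convexity alone makes the multi-cut method polynomial, with the number $m$ of nonlinear terms in place of $n$. Throughout, $Q$ is a nonempty compact convex set of any dimension. When it is a polytope, each round is a linear program.

\subsection{A Crossing Lemma}
Fix a convex function of one variable and a reference line. The lemma below limits how often a new point can be found at which the function is above the line while all earlier cuts are well below it. The reference line is taken to be zero.

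\begin{lemma}[Number of Crossings]\label{lem:crossing}
Let $0<\delta\le A$. Let $\tau_1,\dots,\tau_k\in[-1,1]$, and let $\ell_1,\dots,\ell_k$ be affine functions with slopes in $[-A,A]$. Suppose that $\ell_i(\tau_i)\ge-\delta/3$ for all $i$, and that
\[
\ell_s(\tau_i)\le-\delta\quad\text{and}\quad\ell_i(\tau_s)\le\ell_s(\tau_s)+\delta/3\qquad\text{for all }s<i .
\]
Then $k\le10\log(3A/\delta)$.
\end{lemma}

\begin{proof}
Let $a_i$ be the slope of $\ell_i$, and put $\beta_i:=\ell_i(\tau_i)+\delta\ge2\delta/3$. For $s<i$, the condition $\ell_s(\tau_i)\le-\delta$ reads
\begin{equation}\label{eq:step}
a_s(\tau_s-\tau_i)\ge\beta_s .
\end{equation}
For every $s<k$, it follows that $2\delta/3\le\beta_s\le2|a_s|\le2A$, and so
\[
\tfrac29\delta^2\le|a_s|\beta_s\le2A^2 .
\]
Let $s<i<k$, and suppose that $a_s$ and $a_i$ have the same sign. By \eqref{eq:step},
\[
\beta_i+\frac{a_i}{a_s}\beta_s\le\beta_i+a_i(\tau_s-\tau_i)=\ell_i(\tau_s)+\delta\le\beta_s+\frac\delta3\le\frac32\beta_s .
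\]
The positive numbers $\beta_i/\beta_s$ and $a_i/a_s$ thus have sum at most $3/2$. Their product is at most $9/16$; that is, $|a_i|\beta_i\le\frac9{16}|a_s|\beta_s$. Each sign therefore occurs at most $1+\log(3A/\delta)/\log(4/3)$ times among $a_1,\dots,a_{k-1}$. Hence $k\le3+7\log(3A/\delta)\le10\log(3A/\delta)$.
\end{proof}

\subsection{Separable Convex Objectives}

\begin{problem}[Separable Convex Program]\label{prob:separable}
Given affine maps $y_j:Q\to[-1,1]$ and convex $L$-Lipschitz functions $f_j:\R\to\R$, solve
\[
\min_{x\in Q}\ F(x):=c^\top x+\sum_{j=1}^mf_j(y_j(x)).
\]
\end{problem}

The multi-cut method keeps a model $\widehat f_j^{\,t}$ of each $f_j$, which is a maximum of finitely many affine minorants. The initial models are arbitrary. Round $t$ finds a minimizer $x^t$ of
\[
\widehat F_t(x):=c^\top x+\sum_j\widehat f_j^{\,t}(y_j(x))
\]
on $Q$. Writing $y_j^t:=y_j(x^t)$, it then adds to each model an affine minorant $\ell_j^t\le f_j$ with $\ell_j^t(y_j^t)\ge f_j(y_j^t)-\eta$. Exact supporting hyperplanes correspond to $\eta=0$. Note that $\widehat F_t(x^t)\le\min_QF\le F(x^t)$.

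\begin{theorem}[Polynomial Bound for Separable Programs]\label{thm:separable}
Let $0<\eps\le L$ and $0\le\eta\le\eps/(12m^2)$. For every choice of minimizers, the number of rounds with $F(x^t)-\widehat F_t(x^t)>\eps$ is at most
\[
20\,m\log(24m^2L/\eps).
\]
\end{theorem}

\begin{proof}
Let $x^*$ minimize $F$ on $Q$. By the subdifferential optimality condition, there are supporting lines $\ell_j^*$ of $f_j$ at $y_j(x^*)$ such that
\[
c^\top x+\sum_j\ell_j^*(y_j(x))\ge F(x^*)\qquad\text{for all }x\in Q .
\]
Put $\mu_j^t:=\widehat f_j^{\,t}(y_j^t)-\ell_j^*(y_j^t)$. Since $\widehat F_t(x^t)\le F(x^*)$, we have $\sum_j\mu_j^t\le0$.

Let $\delta:=\eps/(4m^2)$, and consider a round with $F(x^t)-\widehat F_t(x^t)>\eps$. We claim that there are an index $j$ and a line $\ell\in\{\ell_j^*,\ \ell_j^*+2m\delta\}$ with
\begin{equation}\label{eq:cross}
\widehat f_j^{\,t}(y_j^t)+\delta\le\ell(y_j^t)\le f_j(y_j^t).
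\end{equation}
If $\mu_j^t\le-\delta$ for some $j$, take $\ell=\ell_j^*$. Otherwise, $\sum_j\mu_j^t\le0$ implies $-\delta<\mu_j^t\le m\delta$ for all $j$. Some $j$ satisfies $f_j(y_j^t)-\widehat f_j^{\,t}(y_j^t)>\eps/m=4m\delta$. For this $j$, we have $f_j(y_j^t)-\ell_j^*(y_j^t)>3m\delta$, and \eqref{eq:cross} holds with $\ell=\ell_j^*+2m\delta$.

Fix one of the $2m$ pairs $(j,\ell)$. For the rounds in which \eqref{eq:cross} holds, consider the points $y_j^t$ and the affine functions $\ell_j^t-\ell$. Their slopes are at most $2L$ in absolute value. Since $\eta\le\delta/3$, we have $(\ell_j^t-\ell)(y_j^t)\ge-\delta/3$. For two such rounds $s<t$,
\[
\ell_j^s(y_j^t)\le\widehat f_j^{\,t}(y_j^t)\le\ell(y_j^t)-\delta,\qquad\ell_j^t(y_j^s)\le f_j(y_j^s)\le\ell_j^s(y_j^s)+\delta/3 .
\]
By Lemma~\ref{lem:crossing}, there are at most $10\log(6L/\delta)$ such rounds. Summing over the pairs completes the proof.
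\end{proof}

\begin{remark}
The instances of Theorem~\ref{thm:lower} have the form of Problem~\ref{prob:separable}, with $f_j(\tau)=-\frac1m\log(1+\tau/4)$ on $[-1,1]$, extended linearly, and $L=1/(3m)$. They need $\Omega(m\log(L/\eps))$ rounds when $\eps\le L/16$. The order in Theorem~\ref{thm:separable} is thus sharp for $\eps\le L/(16m)$.
\end{remark}

\subsection{Products of Three-Dimensional Cones}
Let $\cB_j\subseteq[-1,1]^2$ be nonempty, compact and convex, and put $\sigma_j(y):=\max_{b\in\cB_j}b^\top y$. In suitable linear coordinates, every closed convex cone $\mathcal C\subsetneq\R^3$ with nonempty interior has the form $\{(y,z):\sigma_j(y)\le z\}$. To see this, make $(0,0,1)$ an interior point, take $\cB_j=\{b:(-b,1)\in\mathcal C^*\}$, where $\mathcal C^*$ is the dual cone, and rescale $y$. This includes the three-dimensional Lorentz, exponential and power cones.

\begin{problem}[Conic Program]\label{prob:conic}
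Given affine maps $y_j:Q\to[-L,L]^2$ and $z_j:Q\to\R$, find $\mathrm{OPT}(0)$, where
\[
\mathrm{OPT}(\eps):=\min\{c^\top x:x\in Q,\ \sigma_j(y_j(x))\le z_j(x)+\eps,\ j=1,\dots,m\}.
\]
\end{problem}

Round $t$ of the cut loop minimizes $c^\top x$ on $Q$ subject to the cuts found so far, and obtains $x^t$. For each $j$ whose constraint is violated at $x^t$ by more than $\eps$, it adds the cut $(b_j^t)^\top y_j(x)\le z_j(x)$. Here $y_j^t:=y_j(x^t)$, and $b_j^t\in\cB_j$ is any vector with
\begin{equation}\label{eq:conic-cut}
(b_j^t)^\top y_j^t\ge\sigma_j(y_j^t)-\frac\eps{3L}\|y_j^t\|_\infty .
\end{equation}
Other valid cuts may be added as well. The loop ends if the relaxation is infeasible or if no violation exceeds $\eps$.

\begin{theorem}[Polynomial Bound for Conic Programs]\label{thm:conic}
Let $0<\eps\le L$. If the loop produces $x^1,\dots,x^T$ with $T>41\,m\log(6L/\eps)$, then some convex combination of these points violates no constraint by more than $\eps$. Consequently, within $1+41\,m\log(6L/\eps)$ rounds, the loop either proves infeasibility or attains
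\[
\mathrm{OPT}(\eps)\le c^\top x^t\le\mathrm{OPT}(0).
\]
\end{theorem}

\begin{proof}
The affine functions $x\mapsto\sum_jp_j(b_j^\top y_j(x)-z_j(x))$, with $p\in S_m$ and $b_j\in\cB_j$, form a compact convex set. Their maximum at $x$ is $\max_j(\sigma_j(y_j(x))-z_j(x))$. Suppose that this exceeds $\eps$ throughout the convex hull of $x^1,\dots,x^T$. By the minimax theorem, one of the affine functions exceeds $\eps$ throughout the hull. Denote its vectors by $b_j^\circ$. We can then assign to each round $t$ an index $j$ with
\[
(b_j^\circ)^\top y_j^t-z_j(x^t)>\eps .
\]
Constraint $j$ is violated by more than $\eps$ in this round, so the cut $b_j^t$ is generated. If rounds $s<t$ are both assigned to $j$, then $x^t$ satisfies the cut from round $s$, and hence
\begin{equation}\label{eq:conic-sep}
(b_j^s-b_j^\circ)^\top y_j^t<-\eps .
\end{equation}
Discard the first round assigned to each $j$. In every remaining round, $y_j^t\ne0$ by \eqref{eq:conic-sep}, and $y_j^t/\|y_j^t\|_\infty$ lies on one of the four sides of $[-1,1]^2$.

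Fix $j$ and a side, say $\{(1,\tau):|\tau|\le1\}$. For the corresponding rounds, write $y_j^t/\|y_j^t\|_\infty=(1,\tau_t)$, and put
\[
\ell_t(\tau):=(b_j^t-b_j^\circ)^\top(1,\tau),\qquad\delta:=\eps/L .
\]
The slopes lie in $[-2,2]$, and \eqref{eq:conic-sep} gives $\ell_s(\tau_t)\le-\delta$ for $s<t$. By \eqref{eq:conic-cut},
\[
\ell_t(\tau_t)\ge(b-b_j^\circ)^\top(1,\tau_t)-\delta/3\qquad\text{for all }b\in\cB_j .
\]
Taking $b=b_j^\circ$, and then $b$ equal to a later cut, gives the other two hypotheses of Lemma~\ref{lem:crossing}. The group therefore has at most $10\log(6L/\eps)$ rounds. Thus $T\le m+40m\log(6L/\eps)\le41m\log(6L/\eps)$, a contradiction.

For the last statement, the values $c^\top x^t$ are nondecreasing and at most $\mathrm{OPT}(0)$. The convex combination $\overline x$ just found satisfies $\mathrm{OPT}(\eps)\le c^\top\overline x\le c^\top x^T$. If the loop ends earlier because no violation exceeds $\eps$, the same holds with $\overline x$ equal to the last iterate.
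\end{proof}

\begin{remark}[Polynomial Time]
A constraint $\|y\|_2\le z$ with $y\in\R^d$ can be written with $d-1$ three-dimensional Lorentz cones, using the tower of variables of \cite{BenTalNemirovski}. Violations of at most $\eps$ in these cones give a violation of at most $(d-1)\eps$ in the original constraint. For each small cone, $\cB_j$ is the unit disk and the usual cut is $b=y/\|y\|_2$. Rounding its entries toward zero to $O(\log(2L/\eps))$ binary digits keeps $b\in\cB_j$ and preserves \eqref{eq:conic-cut}. For rational data and a polytope $Q$, every linear program then has polynomial encoding length. Hence the cut loop approximates the value of a bounded second-order cone program, in the sense of Theorem~\ref{thm:conic}, in polynomial time.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}
The first example shows when the dimension drops out of the bound. The other two show why the cuts must be separate and the terms univariate.

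\begin{example}[A Factor Model]
Under the nominal distribution, let $X=\mu+\Gamma s$, where $\mu$ and $\Gamma$ are arbitrary and the entries of $s$ are four-wise independent uniform signs. Expanding the fourth power gives $\mathbb E[(a^\top X)^4]\le3\,\mathbb E[(a^\top X)^2]^2$ for all $a$. Take a box set with $\gamma\le1/2$, and trading constraints that keep the portfolio return between $-25\%$ and $25\%$. By Example~\ref{ex:box} and Theorem~\ref{thm:upper}$(iii)$, Algorithm~\ref{alg:main}, started from one hyperplane, stops after $O(\log(2/\eps))$ rounds. The constant does not depend on the numbers of assets, factors or scenarios.
\end{example}

\begin{example}[A Single Aggregated Cut]
We adapt the idea of the example in \cite[Section~3.3.2]{Nesterov} to portfolios. Take $n$ fair bets as in the proof of Theorem~\ref{thm:lower}, without the two additional assets and scenarios, and impose $|\xi_i|\le1/4$. Then $G(\xi)=\frac1{2n}\sum_i\log(1-\xi_i^2)$. Suppose that each round adds only the tangent plane of $G$, starting from the plane at $\xi=0$, which is identically zero. For $s,s'\in\{\pm1\}^n$, the tangent plane at $s/4$ has the value
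\[
-\frac12\log\frac{16}{15}+\frac1{15}\Bigl(1-\frac{s^\top s'}n\Bigr)
\]
at $s'/4$. This is positive if $s^\top s'\le n/2$. By Hoeffding's inequality and a greedy choice, there are at least $e^{n/8}$ sign vectors with this property for every pair. Each unvisited vertex $s/4$ from this family remains optimal for the linear program. The single-cut method can thus spend $e^{n/8}$ rounds on portfolios whose loss is $\frac12\log\frac{16}{15}>\frac1{32}$. On the same problem, Algorithm~\ref{alg:main} with $\eps=1/32$ stops after a number of rounds bounded independently of $n$, since $\cN(\eps)\le350/\eps$.
\end{example}

\begin{example}[A Bivariate Term]
Minimize $f(y)=\max\{\|y\|_2-1,0\}$ on $[-2,2]^2$, starting from the minorant zero. After $k$ cuts, the minimizers of the model form a polygon with at most $k+4$ sides that contains the unit disk. It has a vertex of norm at least $1/\cos(\pi/(k+4))$. If such a vertex is always chosen, it takes $\Omega(\eps^{-1/2})$ rounds to reach $f(y^t)\le\eps$. Thus Theorem~\ref{thm:separable} fails for terms in two variables. The same polygons show that the convex combination in Theorem~\ref{thm:conic} cannot always be replaced by an iterate.
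\end{example}

\section{Conclusions and Future Work}\label{sec:conclusions}
We have determined, up to an absolute constant, the worst-case number of rounds of the adaptive supporting hyperplane method for log-optimal portfolios under box ambiguity. The number grows linearly with the number of assets and with the number of digits of accuracy, and it does not depend on the number of scenarios. The same unstabilized method is polynomial for separable convex programs and for conic programs over three-dimensional cones. We close with two applications and two open questions.

\subsection{Moment Ambiguity and Drawdown Risk}\label{sec:drawdown}
The moment ambiguity set proposed in \cite{Hsieh} is closed and convex, so Theorem~\ref{thm:upper} applies to it directly. Each round is then a semidefinite program.

The surrogate drawdown constraint of \cite{Hsieh} is also covered. Let $J(0),\dots,J(N-1)$ be the random scenario indices over $N$ periods, with any given joint law. Put $q_j(K):=\log w_j(K)$ and
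\[
\Phi(Z):=\mathbb E\Bigl[\min_{0\le l<k\le N}\sum_{i=l}^{k-1}Z_{J(i)}\Bigr].
\]
For $\delta\in(0,1)$, the constraint is $\Phi(q(K))\ge\log(1-\delta)$. Assume that some $K\in\cK$ satisfies it, and let $g_\delta^*$ be the maximum of $G$ over such portfolios.

\begin{corollary}[Drawdown-Constrained Portfolio]
Add the constraint $\Phi(Z)\ge\log(1-\delta)$ to Problem~\ref{prob:master}, and run Algorithm~\ref{alg:main} without its stopping test for $T>\cN(\eps)$ rounds. Then some convex combination $\overline K$ of $K^1,\dots,K^T$ satisfies
\[
G(\overline K)\ge U_T-\eps\ge g_\delta^*-\eps,\qquad\Phi(q(\overline K))\ge\log(1-\delta)-N\eps .
\]
\end{corollary}

\begin{proof}
Each round solves a relaxation, so $U_t\ge U_T\ge g_\delta^*$ for $t\le T$. Take $(\overline K,\overline Z)$ from Theorem~\ref{thm:hull}. The functions $Z\mapsto\min_{p\in\cP}p^\top Z$ and $\Phi$ are concave, so their values at $\overline Z$ are at least $U_T$ and $\log(1-\delta)$, respectively. Both are nondecreasing, and subtracting $\eps\mathbf 1$ from $Z$ lowers them by at most $\eps$ and $N\eps$. The claim follows from $q(\overline K)\succeq\overline Z-\eps\mathbf 1$.
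\end{proof}

The corollary bounds only the number of rounds. The cost of a round depends on how the expectation in $\Phi$ is represented.

\subsection{Optimal Values and Structured Constraints}
Theorem~\ref{thm:lower} concerns the portfolios $K^t$. We do not know whether the values $U_t$ always converge faster than Theorem~\ref{thm:upper}$(i)$ guarantees. In addition, the polytope in Theorem~\ref{thm:lower} is built for the given accuracy. It remains open whether $n\log(1/\eps)$ rounds can be necessary when $\cK$ consists only of leverage and holding constraints.

\end{document}
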